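\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\D}{\mathcal D}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\exc}{\mathit{exc}}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Ex}{\mathbb E}
\newcommand{\sm}{\setminus}
\newcommand{\e}{\epsilon}
\newcommand{\gm}{\gamma}
\newcommand{\al}{\alpha}
\newcommand{\ld}{\lambda}
\newcommand{\tht}{\theta}
\newcommand{\sg}{\sigma}

\title{Between $k$-Median and $k$-Center, and Harder than Both: \\
$2$-Approximating the $\ell$-Centrum is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The {\em $\ell$-centrum problem} asks for $k$ centers in an $n$-point metric space, every
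point being eligible, that minimize the sum of the $\ell$ largest assignment costs. It is
ordered $k$-median with $\{0,1\}$ weights. Its extreme cases, $k$-center ($\ell=1$) and
$k$-median ($\ell=n$), can both be approximated within a factor of $2$. We prove that the
cases in between are harder: for a (very small) absolute constant $\epsilon_0>0$, it is
NP-hard to approximate $\ell$-centrum within $2+\epsilon_0$, even using $(1+\epsilon_0)k$
centers. We also locate, almost exactly, the value of $\ell$ at which the factor $2$ of
$k$-center is lost. We give a randomized $2$-approximation algorithm with running time
$30^\ell\operatorname{poly}(n)$, which is polynomial for $\ell=O(\log n)$. Under the
randomized Exponential Time Hypothesis, no polynomial-time algorithm achieves
$2+\epsilon_0$ when $(\log n)^{1+\alpha}\leq\ell\leq\epsilon_0n$, for any fixed $\alpha>0$.
\end{abstract}

\section{Introduction}
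An instance of the {\em $\ell$-centrum problem}~\cite{Tamir01} consists of a metric space
$(\D,\{c_{ij}\})$ on $n$ points and integers $k,\ell\in[n]$. A solution is a nonempty set
$F\subseteq\D$ of at most $k$ centers. Point $j$ then has assignment cost
$c(j,F):=\min_{i\in F}c_{ij}$, and the quantity to be minimized is
$$
\cost(\ell;F):=\max_{A\subseteq\D:\,|A|=\ell}\ \sum_{j\in A}c(j,F).
$$
We write $\opt$ for its minimum. Throughout, {\em every point of $\D$ may be chosen as a
center}. The choice $\ell=1$ gives $k$-center, and $\ell=n$ gives $k$-median. The
{\em ordered $k$-median} problem allows any nonnegative combination of these $n$
objectives, so lower bounds for $\ell$-centrum apply to it as well.

After the logarithmic guarantees of Tamir~\cite{Tamir01} and Aouad and Segev~\cite{AouadS},
constant factors were obtained by Byrka, Sornat and Spoerhase~\cite{ByrkaSS18} and by
Chakrabarty and Swamy~\cite{CS18}. The latter paper achieves $18+\e$ for ordered
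$k$-median, and $8.5+\e$ for $\ell$-centrum through a reduction to $k$-median. Both factors
were later lowered to $5+\e$~\cite{CS19}. The two extreme cases are understood much better.
For $k$-center, the factor $2$ is achievable~\cite{Gonzalez85,HochbaumS86}, and is optimal
unless $\mathrm{P}=\mathrm{NP}$~\cite{HsuN79}. For $k$-median, Buhai et al.~\cite{Buhai26}
give a randomized $1.95$-approximation, and a concurrent preprint~\cite{OpenAI26} gives
$1+2/\mathrm e+\e$. To our knowledge, the best published lower bound for $\ell$-centrum is
the factor $2$ inherited from $k$-center. This leaves open the possibility that a sharper
version of the reduction in~\cite{CS18} makes the interpolation free, giving $2+\e$ for all
$\ell$.

We rule this out, and show how far from $k$-center the factor $2$ extends. In
Section~\ref{small}, we give a randomized $2$-approximation algorithm that runs in time
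$30^\ell\poly(n)$. In Section~\ref{large}, we prove our main result: approximating
$\ell$-centrum within $2+\e_0$ is NP-hard, for an absolute constant $\e_0>0$. The reduction
has almost linear size, so under the randomized Exponential Time Hypothesis (ETH), the
exponent $\ell$ in our running time cannot be replaced by $\ell^{1-\al}$. Thus the best
ratio achievable in randomized polynomial time first rises and then falls as $\ell$ grows.
In the table below, $\al>0$ is any constant.

\begin{center}
\begin{tabular}{lll}
\hline
Range of $\ell=\ell(n)$ & Best ratio & Source \\ \hline
$\ell=O(\log n)$ & at most $2$ & Theorem~\ref{algthm} \\
$(\log n)^{1+\al}\leq\ell\leq\e_0n$ & at least $2+\e_0$, under randomized ETH &
Theorem~\ref{hardthm} \\
$\ell\geq 0.98n$ & at most $1.99$ & \cite{Buhai26} \\ \hline
\end{tabular}
\end{center}

\noindent
The last row holds because $\frac{\ell}{n}\cost(n;F)\leq\cost(\ell;F)\leq\cost(n;F)$. Our
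reduction also shows that the other standard interpolation between the two problems, by
the $p$-norm of the assignment costs, is NP-hard to approximate within $2$ for every
sufficiently large fixed integer $p$ (Theorem~\ref{otherthm}).

The constant $\e_0$ depends on the alphabet size of a PCP. It is extremely small, and we do
not estimate it. So the result separates $\ell$-centrum from its two extreme cases, but
does not determine its approximation threshold.

\subsection{Relationship with earlier lower bounds and techniques}
Lower bounds above $2$ are known when the centers are restricted. In the {\em supplier}
model, where centers come from a prescribed set, the case $\ell=1$ is already hard below
$3$~\cite{HochbaumS86}. Dai, Li and Peng~\cite{DaiLP25} determine the best ratio in that
model for $\ell=\Theta(n)$ and running times that are fixed-parameter tractable in $k$.
Hardness below $3$ is also known for $k$-center with non-uniform
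capacities~\cite{CyganHK12}, and with priorities and outliers~\cite{BajpaiCCN22}. None of
these restrictions is available to us. On the usual hard instances, an algorithm may open
centers at the clients themselves, and this gives a factor of $2$. Anand and
Lee~\cite{AnandL24} study the effect of the same freedom on $k$-median. Our task is to make
it costly using only the metric and one value of $\ell$.

The reduction starts from the PCP of Moshkovitz and Raz~\cite{MoshkovitzR10}, and decodes
short lists of labels in the manner of Lund and Yannakakis~\cite{LundY94}. Our test clients
were suggested by the hyperedges of Dinur et al.~\cite{DinurGKR05}, which deal with all but
a few labels locally and pass the remaining ones to a neighboring variable. We do not need
long codes. The algorithm uses the threshold greedy method~\cite{HochbaumS86} and random
separation~\cite{CaiCC06}, and its analysis uses Plesn\'{\i}k's greedy
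rule~\cite{Plesnik87}. Randomized greedy selection was applied to $k$-center with outliers
by Ding, Yu and Wang~\cite{DingYW19}.

\section{The setting with small \boldmath $\ell$} \label{small}
We begin with the positive result. Both it and the lower bound use the following standard
description of the objective~\cite{OgryczakT03,CS19}. Let $x^+:=\max\{x,0\}$, and define
the {\em excess} of $F$ over a threshold $t\geq 0$ to be
$\exc_t(F):=\sum_{j\in\D}\bigl(c(j,F)-t\bigr)^+$.

\begin{claim} \label{proxy}
For every $t\geq 0$, we have $\cost(\ell;F)\leq\ell t+\exc_t(F)$. Equality holds if $t$ is
the $\ell$-th largest assignment cost under $F$.
\end{claim}

\begin{proof}
Sum $x\leq t+(x-t)^+$ over the $\ell$ largest assignment costs $x$. For the stated $t$,
these inequalities are tight, and the other points have no excess.
\end{proof}

Fix an optimal solution. Let $o_j$ be the assignment cost of $j$ in it, and let $t$ be the
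$\ell$-th largest of these costs. Put $X:=\{j:o_j>t\}$ and $Y:=\D\sm X$, so $|X|<\ell$. By
Claim~\ref{proxy},
\begin{equation}
\exc_{2t}(F)\leq 2\sum_{j\in X}(o_j-t)\qquad\Longrightarrow\qquad\cost(\ell;F)\leq 2\,\opt.
\label{target}
\end{equation}
If we knew $X$ and its costs, a greedy rule would give such an $F$ (Claim~\ref{ref}), but
guessing them takes time $n^{O(\ell)}$. We show that a random greedy solution, built
without this knowledge, {\em contains} a suitable $F$ with probability $2^{-O(\ell)}$.

\begin{theorem} \label{algthm}
There is a randomized algorithm with running time $30^\ell\poly(n)$ that, with probability
at least $1-2^{-n}$, returns at most $k$ centers of cost at most $2\,\opt$.
\end{theorem}

\subsection{Proof of Theorem~\ref{algthm}}
We try each of the at most $n^2$ possible values of $t$, run the trial below
$n\cdot 30^\ell$ times for each, and keep the cheapest solution found. Call $i$ and $j$
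{\em neighbors} if $c_{ij}\leq 2t$. In particular, each point is its own neighbor.

\begin{enumerate}[label=A\arabic*., topsep=0.5ex, itemsep=0.3ex]
\item {\bf Random greedy.}\
Give the points independent exponential clocks $z_j$ of mean $1$. Start with
$I=\emptyset$, scan the points by increasing clock, and add a point to $I$ if it has no
neighbor in $I$. The {\em parent} of a point is its earliest neighbor in $I$. If
$|I|\leq k$, return $I$.

\item {\bf Coloring.}\
Color each point of $I$ red or blue, uniformly and independently. Abandon the trial if the
set $B$ of blue points is empty, or if fewer than $|I|-k$ points are red. The {\em price}
of a red point $i$ is the sum of $\bigl(c(j,B)-2t\bigr)^+$ over all $j$ with parent $i$.

\item {\bf Closing centers.}\
Delete the $|I|-k$ red points of lowest price from $I$, and return the rest.
\end{enumerate}

The algorithm needs only the order of the clocks, which is a uniformly random permutation.

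\medskip\noindent{\it Analysis.}\
Consider a trial with the correct $t$. Imagine running step A1 on $Y$ alone, with the same
clocks. We call this the {\em $Y$-run}, and denote its output by $I_Y$. Build a set $F^*$
by starting from $I_Y$, scanning $X$ in a fixed order of non-decreasing $o_j$, and adding
$j$ if it is at distance more than $2o_j$ from the current set. Note that $F^*$ depends
only on the clocks of $Y$.

\begin{claim} \label{ref}
We have $|F^*|\leq k$, no two distinct points of $F^*$ are neighbors, and
$c(j,F^*)\leq 2o_j$ for all $j\in X$.
\end{claim}

\begin{proof}
If $j$ entered $F^*$ after $i$, then $c_{ij}>2\max\{o_j,t\}\geq o_i+o_j$. So $i$ and $j$
are not neighbors, and the optimal solution assigns them to different centers. The last
assertion holds by construction.
\end{proof}

View the $Y$-run as taking place in continuous time. A point of $Y$ is {\em live} until one
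of its neighbors (possibly itself) is selected. For $j\in X$, let $\tau_j$ be the first time
in the $Y$-run at which either a neighbor of $j$ has been selected, or $j$ has no live
neighbor in $Y$.

\begin{claim} \label{clock}
For every $j\in X$, we have $\Ex[\tau_j]\leq 1$.
\end{claim}

\begin{proof}
The clock of a live point has not yet rung. By memorylessness, the selected set therefore
evolves as a continuous-time Markov chain, in which each live point is selected at rate
$1$. In every state before $\tau_j$, the point $j$ has a live neighbor, and selecting it
triggers $\tau_j$. Hence $u(s):=\Pr[\tau_j>s]$ satisfies $u'(s)\leq-u(s)$, which gives
$u(s)\leq\exp(-s)$.
\end{proof}

Call the clocks {\em favorable} if $z_j\leq 1$ for all $j\in X\cap F^*$, and
$z_j>1+\tau_j$ for all $j\in X\sm F^*$. Given the clocks of $Y$, these events are
independent, and the one for $j$ has probability at least $\exp(-1-\tau_j)$. By Jensen's
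inequality and Claim~\ref{clock},
\begin{equation}
\Pr[\text{the clocks are favorable}]\geq
\Ex\Bigl[\exp\Bigl(-\sum_{j\in X}(1+\tau_j)\Bigr)\Bigr]\geq\exp(-2\ell). \label{fav}
\end{equation}

\begin{lemma} \label{contain}
If the clocks are favorable, then $F^*\subseteq I$, and every point whose parent is in
$I\sm F^*$ belongs to $X$.
\end{lemma}

\begin{proof}
We first show that if $j\notin F^*$ has a neighbor in $F^*$, then it has one with an
earlier clock. Every $j\in Y\sm I_Y$ has such a neighbor, since the $Y$-run rejected it.
Now let $j\in X\sm F^*$. A neighbor in $X\cap F^*$ has clock at most $1<z_j$. If $j$ has
neighbors in $I_Y$, then the earliest of them is live until it is selected, so its clock
equals $\tau_j<z_j$.

It follows by induction along the scan that step A1 accepts every point of $F^*$, and
rejects every other point that has a neighbor in $F^*$. Indeed, a point of the second kind
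is blocked by an earlier point of $F^*$. All earlier neighbors of a point of $F^*$ are of
the second kind (Claim~\ref{ref}), so they were rejected.

Thus $F^*\subseteq I$, and any $i\in I\sm F^*$ lies in $X$ and has no neighbor in $I_Y$.
So at time $\tau_i<z_i$, no neighbor of $i$ in $Y$ is live. Each of them then has a neighbor
in $I_Y\subseteq I$ that is earlier than $i$, and hence does not have $i$ as its parent.
\end{proof}

Suppose the clocks are favorable. If $|I|\leq k$, then $\exc_{2t}(I)=0$, and the trial
succeeds by \eqref{target}. Otherwise, let $R:=I\sm F^*$, and let $Z$ be the set of points
with parent in $R$. Then $|R|\geq|I|-k>0$ and $R\subseteq Z\subseteq X$. For each $j\in Z$,
fix a point of $F^*$ nearest to $j$. With probability at least $4^{-\ell}$, all these points
are blue and all of $R$ is red. In that case the trial is not abandoned, and by
Claim~\ref{ref}, the total price of $R$ is at most $\sum_{j\in Z}(2o_j-2t)$. The points
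deleted in step A3 have no larger total price.

Let $F$ be the returned set. A point whose parent survives contributes nothing to
$\exc_{2t}(F)$, and $B\subseteq F$. So $\exc_{2t}(F)$ is at most the total price of the
deleted points, and \eqref{target} applies. By \eqref{fav}, a trial succeeds with
probability at least $(4\mathrm e^2)^{-\ell}\geq 30^{-\ell}$, and the theorem follows. \qed

\section{The case of larger \boldmath $\ell$} \label{large}
We now turn to the lower bound. The {\em size} $N$ of a 3SAT formula is its number of
variables plus clauses. By the sparsification lemma~\cite{ImpagliazzoPZ01}, randomized ETH
implies that no bounded-error algorithm solves 3SAT in time $2^{o(N)}$.

\begin{theorem} \label{hardthm}
There is a constant $\e_0>0$ for which the following holds. Consider the task of finding at
most $(1+\e_0)k$ centers of cost at most $(2+\e_0)\opt$, where $\opt$ is the optimum with
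$k$ centers. Fix $\al\in(0,1)$ and an integer function $\ell(n)$, computable in time
$\poly(n)$.
\begin{enumerate}[(i), nosep]
\item If $n^\al\leq\ell(n)\leq\e_0n$ for all large $n$, then the task is NP-hard on
instances with $\ell=\ell(n)$.
\item If $(\log n)^{1+\al}\leq\ell(n)\leq\e_0n$ for all large $n$, then under randomized
ETH, it has no randomized polynomial-time algorithm on instances with $\ell=\ell(n)$.
\item If $\ell$ is part of the input, then under randomized ETH, it has no randomized
algorithm with running time $2^{O(\ell^{1-\al})}\poly(n)$.
\end{enumerate}
\end{theorem}

The same instances give lower bounds for two related objectives. The first is the excess
itself, which serves as the proxy cost in~\cite{CS19} and is the uniform case of
{\em $k$-median with discounts}~\cite{GaneshMP21,Deng21}. For $k$-center, doubling the
threshold is enough: if $\exc_t$ can be made zero, then one can efficiently make
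$\exc_{2t}$ zero. Part (i) below says that this has no approximate analogue.

\begin{theorem} \label{otherthm}
For every integer $\beta\geq 1$ there are $\xi>0$ and $p_0$ such that the following tasks
are NP-hard. Here $F$ and $F'$ range over sets of at most $k$ points.
\begin{enumerate}[(i), nosep]
\item Given $t$, find $F$ with $\exc_{(2+\xi)t}(F)\leq\beta\cdot\min_{F'}\exc_t(F')$.
\item For any fixed integer $p\geq p_0$, approximate $\min_F\sum_jc(j,F)^p$ within a factor
of $\beta\cdot 2^p$.
\end{enumerate}
\end{theorem}

Both theorems follow from one gap reduction. It is important that the constant $\gm$ below
does not depend on $\eta$.

\begin{theorem} \label{gapthm}
For every integer $b\geq 2$ there is a rational $\gm\in(0,\frac12]$ such that, for every
fixed rational $\eta\in(0,\frac12]$, the following holds for some $\ell_0(N)=N^{1+o(1)}$.
Given a 3SAT formula $\Phi$ of size $N$ and integers $\ell,n$ with
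$\ell_0(N)\leq\ell\leq\gm n$, one can construct in time $\poly(n)$ an $n$-point metric and
an integer $k$ with these properties.
\begin{enumerate}[label=$\bullet$, nosep]
\item If $\Phi$ is satisfiable, then some set $F$ of $k$ centers has
$\exc_1(F)\leq 8\eta\ell/b$.
\item If $\Phi$ is unsatisfiable, then for every set $F$ of at most $(1+\gm)k$ centers,
either
\begin{enumerate}[(a), nosep]
\item at least $\ell$ points have assignment cost at least $2+\eta$; or
\item at least $\ell$ points have assignment cost at least $2$, and at least $\gm\ell$
points have assignment cost $3$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Here is the idea. The metric comes from a bipartite graph of {\em sites} and
{\em clients}. A satisfying assignment tells us which sites to open. These serve the many
{\em bulk} clients at distance $1$, with rare exceptions, and the few {\em test} clients at
distance $1+\eta$. Without such an assignment, one can open clients instead. To keep the
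bulk clients within distance $2$, one should open a client of every bulk type. To keep the
test clients below distance $3$, one must reach all sites in certain blocks, and the budget
allows this only if almost no site is reached twice. We arrange the bulk types in pairs
whose neighborhoods overlap slightly, which makes the two goals incompatible. A third
family, the {\em floor} clients, ensures that $\ell$ points pay at least $2$ in any case.

Section~\ref{constr} gives the construction and treats satisfiable formulas.
Section~\ref{sound} treats unsatisfiable ones, and ends with the proof of
Theorem~\ref{hardthm}. Theorem~\ref{otherthm} is proved in Appendix~\ref{append-other}.

\subsection{The construction} \label{constr}
A {\em 2-CSP} consists of a loopless multigraph $(V,E)$, an alphabet $\Sigma$, and a
relation $R_e\subseteq\Sigma^2$ for each constraint $e=(v,v')\in E$. An assignment
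$\sg:V\to\Sigma$ satisfies $e$ if $\sg(e):=(\sg(v),\sg(v'))$ lies in $R_e$. We call the
elements $a=(a_v,a_{v'})$ of $R_e$ the {\em states} of $e$.

\begin{theorem}[Moshkovitz and Raz~\cite{MoshkovitzR10}; see also~\cite{AaronsonIM14}]
\label{pcp}
For every constant $s>0$ there are constants $q,\Delta$ and a polynomial-time reduction
from 3SAT formulas $\Phi$ of size $N$ to 2-CSPs with alphabet size $q$, maximum degree at
most $\Delta$, and $m\leq N^{1+o(1)}$ constraints, with the following property. If $\Phi$
is satisfiable, then some assignment satisfies all the constraints. Otherwise, every
assignment satisfies at most $sm$ of them.
\end{theorem}

Given $b$, set
$$
h=2b,\qquad L=360b,\qquad \tht=\frac{6}{L}=\frac{1}{60b},\qquad H=\frac{4hL}{\tht},\qquad
s=\frac{\tht}{2H^2}.
$$
Apply Theorem~\ref{pcp} with this $s$, and discard isolated variables. Let
$G:=[b]^{\Sigma^2}\times[L]$. For $g\in G$ and $a\in\Sigma^2$, we write $g(a)\in[b]$ for the
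$a$-coordinate of the first component of $g$. The second component only makes $|G|$
divisible by $L$. Set
$$
K=|G|,\qquad \kappa=\Bigl(2-\frac1b\Bigr)K,\qquad J=\bigl(2K(\Delta+1)\bigr)^{q^2},\qquad
\gm=\frac{\tht}{2bJ}.
$$
All these constants depend on $b$ alone, and $\gm\leq\frac{1}{2L}$. We choose
$\ell_0(N)=N^{1+o(1)}$, with $\ell_0(N)\geq N$, so that $\ell\geq\ell_0(N)$ implies
\begin{equation}
3Kq^2m\leq\gm\eta\ell. \label{ellbig}
\end{equation}

\begin{enumerate}[label=C\arabic*., topsep=0.5ex, itemsep=0.5ex]
\item {\bf Local sites.}\
For each $e\in E$, $a\in R_e$, $g\in G$ and $r\in\{1,2\}$, create a site $u(e,a,g,r)$.
Whenever $g(a)=1$, {\em merge} $u(e,a,g,1)$ and $u(e,a,g,2)$ into a single site. Let the
{\em block} $U_{e,a}$ be the set of all sites $u(e,a,\cdot,\cdot)$. Then
$|U_{e,a}|=\kappa$.

\item {\bf Label sites.}\
For each $v\in V$ and $\ld\in\Sigma$, create two sets $Q_{v,\ld}$ and $Q'_{v,\ld}$, each
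consisting of $\deg(v)K/L$ new sites. For a state $a$ of $e=(v,v')$, write
$Q_{e,a}:=Q_{v,a_v}\cup Q_{v',a_{v'}}$, and define $Q'_{e,a}$ likewise.

\item {\bf Clients.}\
Clients come in {\em types}. The clients of a type are distinct points, joined to the same
sites by edges of the same lengths. Each $e\in E$ has the following types.
\begin{enumerate}[label=$\bullet$, itemsep=0.3ex, topsep=0.3ex]
\item A {\em bulk} type $(e,g,r)$ for each $g\in G$ and $r\in\{1,2\}$, with
$\lceil 2\ell/(Km)\rceil$ clients. It is joined to $u(e,a,g,r)$ for every $a\in R_e$. The
edge has length $1+\eta$ if this site is merged, and length $1$ otherwise.

\item A {\em test} type for each way of choosing a site $\phi(a)\in U_{e,a}\cup Q_{e,a}$
for every $a\in R_e$, subject to $\phi(a)\in Q_{e,a}$ holding for at most $h$ states $a$.
It has $\lfloor\ell/(bJm)\rfloor$ clients, joined to the chosen sites by edges of length
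$1+\eta$.

\item A {\em floor} type for each way of choosing a site $\psi(a)\in Q'_{e,a}$ for every
$a\in R_e$. It has $\lceil 2\ell/m\rceil$ clients, joined to the chosen sites by edges of
length $1$.
\end{enumerate}

\item {\bf Metric and budget.}\
Add a disjoint clique of {\em padding} points, with edges of length $1$, to bring the
number of points to $n$. The set $\D$ consists of all sites, clients and padding points.
Let $c_{ij}$ be the minimum of $3$ and the shortest-path distance between $i$ and $j$. This
is a metric. Set $k:=\kappa m+4Km/L+1$.
\end{enumerate}

The next claim shows, in particular, that there is room for at least one padding point.

\begin{claim} \label{sizes}
There are at most $5\ell$ bulk clients, at most $\ell/b$ test clients, at most $3J\ell$
floor clients, and at most $3Kq^2m\leq\eta\ell/b$ sites. Their total number is less than
$n$.
\end{claim}

\begin{proof}
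There are $2Km$ bulk types, and hence at most $4\ell+2Km$ bulk clients. A constraint has at
most $q^2$ states, and each state offers at most $2K(\Delta+1)$ choices for $\phi(a)$ or
$\psi(a)$. So there are at most $Jm$ test types and at most $Jm$ floor types. There are at
most $2Kq^2m$ local sites, and there are $4qKm/L$ label sites. The four bounds now follow
from \eqref{ellbig}. They add up to at most $(3J+6)\ell<\ell/\gm\leq n$.
\end{proof}

\begin{lemma} \label{complete}
If $\Phi$ is satisfiable, then there is a set $F$ of $k$ centers such that all test clients
and a $1/b$ fraction of the bulk clients have assignment cost at most $1+\eta$, and all
other clients and all padding points have assignment cost at most $1$. Consequently,
$\exc_1(F)\leq 8\eta\ell/b$.
\end{lemma}

\begin{proof}
Let $\sg$ satisfy every constraint. Open $U_{e,\sg(e)}$ for all $e$, open $Q_{v,\sg(v)}$
and $Q'_{v,\sg(v)}$ for all $v$, and open one padding point. Since $\sum_v\deg(v)=2m$, this
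uses exactly $k$ centers. Every type of $e$ is joined to one site for each state, and its
site for the state $\sg(e)$ is open. For the bulk type $(e,g,r)$, that edge has length
$1+\eta$ only if $g(\sg(e))=1$, which holds for a $1/b$ fraction of all $g$. This proves
the first assertion. Each site has assignment cost at most $3$, so Claim~\ref{sizes} gives
$\exc_1(F)\leq\eta\cdot\frac{5\ell}{b}+\eta\cdot\frac{\ell}{b}+2\cdot\frac{\eta\ell}{b}$.
\end{proof}

\subsection{Analysis for unsatisfiable formulas} \label{sound}
Suppose that $\Phi$ is unsatisfiable, and fix $F\subseteq\D$ with $|F|\leq(1+\gm)k$. We have
$k\leq\kappa m+5Km/L\leq 2Km$, and so $\gm k\leq Km/L$. Therefore
\begin{equation}
|F|\leq\kappa m+\tht Km\leq 2Km. \label{budget}
\end{equation}
Call a site {\em touched} if it lies in $F$ or is joined to a client in $F$. Edges at
clients lead only to sites, edges at sites lead only to clients, and every edge has length
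at least $1$. This gives the following.

\begin{claim} \label{hops}
Let $j\notin F$ be a client. If no site joined to $j$ is in $F$, then $c(j,F)\geq 2$. If no
site joined to $j$ is touched, then $c(j,F)=3$.
\end{claim}

We first show that the label sites are of little help to $F$. For $v\in V$, let $\Lambda_v$
be the set of $\ld\in\Sigma$ such that all of $Q_{v,\ld}$ is touched, or
$Q'_{v,\ld}\subseteq F$. Call $e=(v,v')$ {\em explained} if $R_e$ meets
$\Lambda_v\times\Lambda_{v'}$. If $e$ is not explained, then for each of its states $a$,
\begin{equation}
\text{$Q_{e,a}$ contains an untouched site, and $Q'_{e,a}$ contains a site outside $F$.}
\label{escape}
\end{equation}

\begin{lemma} \label{decode}
At most $\tht m$ constraints are explained.
\end{lemma}

\begin{proof}
Count the touched sites in the sets $Q_{v,\ld}$ together with the open sites in the sets
$Q'_{v,\ld}$. A center at a test client accounts for at most $h$ of these, a center at a
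label site for one, and any other center for none. So
$\sum_v|\Lambda_v|\deg(v)K/L\leq h|F|\leq 2hKm$, that is,
$$
\sum_{(v,v')\in E}\bigl(|\Lambda_v|+|\Lambda_{v'}|\bigr)\leq 2hLm.
$$
Hence at most $2hLm/H=\tht m/2$ constraints have $|\Lambda_v|+|\Lambda_{v'}|>H$. Give each
$v$ an independent uniform label from $\Lambda_v$, or an arbitrary label if $\Lambda_v$ is
empty. Each of the remaining explained constraints is satisfied with probability at least
$1/H^2$. By Theorem~\ref{pcp}, there are at most $H^2sm=\tht m/2$ of them.
\end{proof}

Next we look inside a single constraint. Call a state $a$ of $e$ {\em full} if all of
$U_{e,a}$ is touched. Let $F_e$ be the set of centers among the local sites, bulk clients
and test clients of $e$, and let $x_e:=|F_e|-\kappa$. The sets $F_e$ are pairwise disjoint.
The following lemma is the core of the argument. Any one state merges only a $1/b$ fraction
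of the pairs of bulk types, but $h$ states together merge most of them.

\begin{lemma} \label{twins}
Suppose that $e$ has at least $h$ full states. Then $x_e\geq 0$, and for at least
$\frac67K-(h+2)x_e$ bulk types of $e$, every client of the type has assignment cost at
least $2+\eta$.
\end{lemma}

\begin{proof}
Let $T$ be a set of $h$ full states, and let $a\in T$. Only centers in $F_e$ can touch the
$\kappa$ sites of $U_{e,a}$, and each center touches at most one of them. So $x_e\geq 0$.
The same count yields two further bounds.

First, a local site of $e$ outside $U_{e,a}$ touches nothing in $U_{e,a}$, so $F_e$
contains at most $x_e$ such sites. Applying this to two different states of $T$, we see
that $F_e$ contains at most $2x_e$ local sites in all.

Second, call $g\in G$ {\em doubled} if $F$ contains a client of type $(e,g,1)$ and a client
of type $(e,g,2)$. If also $g(a)=1$, then these two centers touch the same site of
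$U_{e,a}$. Hence, for each $a\in T$, at most $x_e$ doubled elements have $g(a)=1$. The
number of $g\in G$ with $g(a)\neq 1$ for all $a\in T$ is $(1-1/b)^{2b}K\leq K/7$. So at
most $K/7+hx_e$ elements are doubled.

Therefore at least $\frac67K-(h+2)x_e$ elements $g$ are not doubled and have no site
$u(e,\cdot,g,\cdot)$ in $F$. For each such $g$, choose $r$ so that $F$ has no client of type
$(e,g,r)$, and let $j$ be a client of this type. A path from $j$ to $F$ has at least two
edges. If it has exactly two, then it ends at a client of another type that shares a site
with $j$. That client is either a test client, or a client of type $(e,g,3-r)$ reached
through a merged site. In both cases the last edge has length $1+\eta$. Longer paths have
length at least $3$. Thus $c(j,F)\geq 2+\eta$.
\end{proof}

\begin{lemma} \label{soundlem}
At least $\ell$ floor clients have assignment cost at least $2$. Moreover, either at least
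$\gm\ell$ test clients have assignment cost $3$, or at least $\ell$ bulk clients have
assignment cost at least $2+\eta$.
\end{lemma}

\begin{proof}
By \eqref{escape}, each unexplained constraint has a floor type none of whose sites is in
$F$. By Lemma~\ref{decode} and Claim~\ref{hops}, the number of floor clients with assignment
cost at least $2$ is then at least $(1-\tht)m\cdot\frac{2\ell}{m}-|F|$. This is at least
$\ell$, by \eqref{ellbig} and \eqref{budget}.

Call a constraint $e$ {\em exposed} if it is unexplained and has at most $h$ full states.
For such an $e$, let $\phi(a)$ be an untouched site of $Q_{e,a}$ if $a$ is full, which
exists by \eqref{escape}, and an untouched site of $U_{e,a}$ otherwise. This is a test type
with no touched site. So if at least $\tht m$ constraints are exposed, then by
Claim~\ref{hops}, the number of test clients with assignment cost $3$ is at least
$$
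\tht m\Bigl(\frac{\ell}{bJm}-1\Bigr)-|F|\ \geq\ 2\gm\ell-3Km\ \geq\ \gm\ell.
$$

Otherwise, let $E'$ be the set of constraints that are neither explained nor exposed. Then
$|E'|\geq(1-2\tht)m$, and every $e\in E'$ has more than $h$ full states. By \eqref{budget}
and $\kappa\leq 2K$,
$$
\sum_{e\in E'}x_e\ \leq\ |F|-\kappa|E'|\ \leq\ \tht Km+2\tht\kappa m\ \leq\ 5\tht Km.
$$
Sum the bound of Lemma~\ref{twins} over $E'$, using $h+2\leq 3b$ and
$\tht=\frac{1}{60b}\leq\frac{1}{120}$. The number of bulk types whose clients all have
assignment cost at least $2+\eta$ is at least
$$
\tfrac67(1-2\tht)Km-15b\tht Km\ \geq\ \bigl(\tfrac{59}{70}-\tfrac14\bigr)Km\ \geq\
\tfrac12Km.
$$
Each of these types has at least $2\ell/(Km)$ clients.
\end{proof}

The construction takes time $\poly(n)$, since $n\geq N$. So Lemmas~\ref{complete}
and~\ref{soundlem} prove Theorem~\ref{gapthm}.

\paragraph{Proof of Theorem~\ref{hardthm}.}
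Apply Theorem~\ref{gapthm} with $b=32$, and then take $\eta=\gm$ and $\e_0=\gm/3$. If $\Phi$
is satisfiable, then $\opt\leq(1+\gm/4)\ell$ by Claim~\ref{proxy}. If it is not, then every
set of at most $(1+\e_0)k$ centers costs at least $(2+\gm)\ell$, in case (a) as well as in
case (b). Since
$$
(2+\e_0)\Bigl(1+\frac{\gm}{4}\Bigr)=2+\frac{5\gm}{6}+\frac{\gm^2}{12}<2+\gm,
$$
an algorithm for the task decides whether $\Phi$ is satisfiable. It remains to choose $n$
and $\ell$ with $\ell_0(N)\leq\ell\leq\gm n$. We may assume that $N$ is large and, by
decreasing it, that $\al$ is rational.

For (i), take $n=\lceil N^{2/\al}\rceil$. Then $\ell(n)\geq N^2$, and the reduction takes
time $\poly(N)$.

For (ii), take $n=2^{\lceil N^{1/(1+\al/2)}\rceil}$. Then
$\ell(n)\geq N^{(1+\al)/(1+\al/2)}\geq\ell_0(N)$, with logarithms to base $2$. A
polynomial-time algorithm would solve 3SAT in time $\poly(n)=2^{o(N)}$.

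For (iii), take $\ell=\lceil N^{1+\al}\rceil$ and $n=\lceil\ell/\gm\rceil$. The stated
running time is then $2^{O(N^{1-\al^2})}$, which is again $2^{o(N)}$. \qed

\appendix

\section{Proof of Theorem~\ref{otherthm}} \label{append-other}
For part (i), apply Theorem~\ref{gapthm} with $b=17\beta$, $\eta=\gm$, $\ell=N^2$ (for large
$N$) and $n=\lceil\ell/\gm\rceil$. Take $t=1$ and $\xi=\gm/2$. If $\Phi$ is satisfiable,
then $\beta\cdot\min_{F'}\exc_1(F')\leq\frac{8}{17}\gm\ell$. If it is not, then
$\exc_{2+\xi}(F)$ is at least $\gm\ell/2$ in case (a), and at least
$(1-\xi)\gm\ell\geq\gm\ell/2$ in case (b). So a solution to the task decides $\Phi$.

For part (ii), let $\rho=24\beta$ and $b=3^\rho$, and let $\gm$ be the constant for this
$b$. Choose $p_0\geq 2\rho$ with $\gm(3/2)^{p_0}>12\beta$. Given $p\geq p_0$, set
$\eta=\rho/p\leq\frac12$. Then
$$
(1+\eta)^p\leq\exp(\rho)\leq b\qquad\text{and}\qquad
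(2+\eta)^p\geq 2^p\Bigl(1+\frac{\rho}{2}\Bigr)>12\beta\cdot 2^p.
$$
Run the construction with $\ell=N^2$ and $n=\lceil\ell/\gm\rceil$. For large $N$, there are
at most $3^{-p}\ell$ sites, by Claim~\ref{sizes}. Now delete the floor clients, the sites in
the sets $Q'_{v,\ld}$, and the padding points. No edge joins these to the remaining points,
so no remaining distance changes.

If $\Phi$ is satisfiable, use the remaining centers of Lemma~\ref{complete}. The bulk and
test clients keep their assignment costs, so
$$
\sum_jc(j,F)^p\ \leq\ 5\ell+\frac{6\ell}{b}(1+\eta)^p+3^p\cdot 3^{-p}\ell\ \leq\ 12\ell.
$$
If $\Phi$ is unsatisfiable, then any set $F$ of at most $k$ remaining points is also a
solution of the original instance. The second assertion of Lemma~\ref{soundlem} concerns
only bulk and test clients, so
$$
\sum_jc(j,F)^p\ \geq\ \ell\cdot\min\bigl\{\gm 3^p,\,(2+\eta)^p\bigr\}\ >\
\beta\cdot 2^p\cdot 12\ell.
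$$
Thus a $\beta 2^p$-approximation decides $\Phi$. \qed

\end{document}
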